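\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}

\title{\LARGE \bf The Cost of Certifying Connectivity with a Laplacian Determinant in Planar Mobile Sensor Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Gradient-based planners can encode connectivity as a lower bound on the determinant of a reduced Laplacian with sigmoid link weights. The search method of Ziavras, Zhang, Sundaram and Brinton uses this constraint and backs it with a non-smooth safeguard. We ask whether a better threshold could replace the safeguard. For $n$ agents in the plane with a minimum separation, and for any fixed parameters, we prove that a threshold which excludes all disconnected formations confines the team to diameter $o(n)$. If the sigmoid's steepness is bounded below, the separation is a sufficiently small constant, and $n$ is large, the diameter is $O(\min\{n,\sqrt n+\mu\})$. Here $\mu$ is the steepness times the margin between the sigmoid's midpoint and the communication range. This bound is attained once $\mu$ exceeds a constant multiple of $\sqrt n$. For small separation and a fixed sigmoid, every planner obeying such a threshold needs $\Omega(|X|/\sqrt n)$ expected steps to sense a uniformly placed target in a large square $X$, while a connected lawnmower needs $O(|X|/n)$. The main tool is an isoperimetric inequality for spanning trees of point sets that need not lie on a lattice.
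\end{abstract}

\section{INTRODUCTION}

A search team must spread out to cover ground, and it must stay connected to pool its measurements. Ziavras et al.~\cite{ziavras} express the second requirement by a differentiable constraint: the weighted number of spanning trees must exceed a threshold. They note that this count responds weakly to one failing link, and so their algorithm also tests each move and rejects those that disconnect the team. One would like to dispense with that test by tuning the threshold and the link weights. We show that, unless the weights become steeper as the team grows, doing so forfeits the linear speed-up of a team over one agent.

\noindent\textbf{Key Challenges.} We must show that every elongated formation has fewer spanning trees than some disconnected one. There are two obstacles.

\textit{1. The best formation is unknown.} Agents move in the continuum, and we know neither the arrangement that maximizes the tree count nor its exponential growth rate.

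\textit{2. Shape is a lower-order effect.} The logarithm of the count has order $n$, and we need to detect losses of order $\sqrt n$. Estimates with a fixed error per agent are too coarse.

\noindent\textbf{Main Contributions.} Call a threshold \emph{sound} if it admits only connected formations. We prove the following for large planar teams.
\begin{itemize}
\item \textbf{No Linear Span:} For any fixed parameters, a threshold that admits a connected formation of diameter $\Omega(n)$ also lets the team split into two halves at distance $\Omega(n)$ (Theorem~\ref{thm:all}).
\item \textbf{Span versus Steepness:} For sufficiently small collision distance and steepness bounded below, sound thresholds allow diameter $O(\sqrt n+\mu)$. Diameter $\Omega(\min\{n,\mu\})$ is achievable when $\mu$ exceeds a constant multiple of $\sqrt n$ (Theorem~\ref{thm:span}). With a fixed positive margin, certifying linear span therefore takes steepness of order $n$.
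\item \textbf{Search Time and a Remedy:} The span bounds give search-time lower bounds for every planner that obeys a sound threshold (Corollary~\ref{cor:time}). Replacing the determinant by the trace of the inverse removes the obstruction once $\mu\ge3\log n$ (Proposition~\ref{prop:trace}).
\end{itemize}

\section{RELATED WORKS}

The determinant was used for connectivity control by Zavlanos and Pappas~\cite{zavlanos}, and as a constraint for sensor placement by Agerman et al.~\cite{agerman}. The latter saw two groups move apart in simulation when the threshold was raised, and suggested steeper weights as a way to recover connectivity. That observation and the warning in~\cite{ziavras} are qualitative. We are not aware of earlier bounds on the span or search speed that a sound threshold permits.

The preference of spanning trees for compact shapes has been studied for subgraphs of a fixed planar graph. Kenyon~\cite{kenyon} gave asymptotics for rectilinear domains. Tapp~\cite{tapp} bounded the count of a grid graph through its area and boundary, and Procaccia and Tucker-Foltz~\cite{procaccia} compared partitions of planar graphs. Closest to our inequality, Zhang~\cite{zhang} proved that maximizers in the square lattice minimize the edge boundary, with a stability estimate around squares. In these works the host graph is given. Here the positions are free, the graph is complete, and its weights vary with the positions.

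We borrow several ideas. Joining copies end to end appears in an argument of Lyons recorded in~\cite{tapp}. Coarse-graining into dense and sparse cells and repairing their interface follows the Peierls method for Kac potentials~\cite{lmp}. Averaging elimination pivots is a determinantal form of Shearer's inequality~\cite{madiman}. The functional in our remedy is the total effective resistance, a standard network measure~\cite{ghosh}.

\section{PROBLEM FORMULATION}

\subsection{Formations and the Determinant Constraint}
Fix lengths $0<d_c<r_0\le r_c$. A \emph{formation} is a finite set $x\subset\mathbb{R}^2$ of agents at mutual distances at least $d_c$. Its \emph{gap} is the largest distance between two complementary nonempty subsets. It is \emph{connected} if $\gap x\le r_c$. Agents at distance $r$ are joined with weight
\[
a(r)=\big(1+e^{s(r-r_0)}\big)^{-1},\qquad s>0.
\]
We put $\mu=s(r_c-r_0)$. The formulation in~\cite{ziavras} has $r_0=r_c$, and its implementation has $r_0<r_c$. We choose the unit of length so that $r_0=3$.

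For a weighted graph, let $\tau$ be the sum over spanning trees of the product of their weights. Let $L$ be the Laplacian of an $n$-agent formation $x$, and let the columns of $P$ be an orthonormal basis of $\mathbf 1^\perp$. A threshold $\zeta>0$ \emph{admits} $x$ if
\[
\det(P^\intercal LP)=n\,\tau(x)\ge\zeta .
\]
It is \emph{sound} if every $n$-agent formation it admits is connected. The \emph{certified span} $D(n)$ is the supremum of $\diam x$ over $n$-agent formations admitted by a sound threshold, or $0$ if there are none. The threshold may depend on $n$ and on all parameters. Clearly $D(n)\le nr_c$.

\subsection{Search Model}\label{sec:search}
We use the model of~\cite{ziavras} on a square $X$ of area $|X|$, with a fixed mesh spacing and a target drawn from the uniform prior. Agents move at most $d_{\max}$ per step. Agent $i$ measures a mesh point $q$ with variance $f_i=\frac12\|q-x_i\|^2+f_0$, and the fused variance is $f=(\sum_i1/f_i)^{-1}$. The point is \emph{sensed} when its miss probability is below a fixed level, which amounts to $f\le f_*$ for a constant $f_*$. We assume $f_*>f_0>0$. Only sensed points return reports, and these are conditionally independent, with a law that depends on whether the point holds the target. A point is \emph{confirmed} when its posterior reaches $1-\eta$, where $\eta<1/2$.

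\section{METHODOLOGY}

Both main proofs define an optimal growth rate as a supremum and never evaluate it. From an elongated formation we build a larger formation with more trees per agent, which shows that the original falls short of the supremum.

We use standard facts about connected weighted graphs~\cite{lp}. Write $R$ for effective resistance and $\deg$ for weighted degree. Resistance is a metric, and it cannot increase when vertices are merged or weights are raised.
\begin{itemize}
\item[(E1)] Merging $u$ and $u'$ multiplies $\tau$ by $R(u,u')\ge1/\deg u$. Adding an edge $uu'$ of weight $w$ multiplies $\tau$ by $1+wR(u,u')$.
\item[(E2)] By concavity of $\log\det$, changing the weights from $w$ to $w'$ raises $\log\tau$ by at most $\sum_e(w'_e-w_e)^+R_w(e)$.
\item[(E3)] For a proper vertex subset $U$, the principal minor $\det L[U]$ is the value of $\tau$ after merging $U^c$. For any ordering of $U$, it is the product over $u\in U$ of the effective conductance from $u$ to the union of $U^c$ and the later vertices. Adding $\delta_u$ to its diagonal entries raises its logarithm by at most $\sum_u\delta_u^+R(u,U^c)$.
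\end{itemize}
We also use Fischer's inequality: the determinant of a positive definite matrix is at most the product of those of its diagonal blocks.

To \emph{join} formations $y,y'$ at distance $g\ge3$, put a leftmost agent of $y'$ exactly $g$ to the right of a rightmost agent of $y$. The result satisfies
\begin{equation}\label{eq:join}
\tau\ge a(g)\tau(y)\tau(y')\ge\tfrac12e^{-s(g-3)}\tau(y)\tau(y').
\end{equation}
Two \emph{halves} are groups of $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ agents.

\section{ANALYSIS}

\subsection{Arbitrary Fixed Parameters}
We lay copies of an elongated formation across each other. Removing the collisions costs a constant per crossing on average, while each crossing closes a long cycle and gains the logarithm of its resistance.

\begin{theorem}[No linear span]\label{thm:all}
Fix $s,d_c,r_c$ and $\alpha>0$. There is $\beta>0$ such that, for all large $n$, any threshold admitting a connected $n$-agent formation of diameter at least $\alpha n$ also admits two halves at distance $\beta n$. Hence $D(n)=o(n)$.
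\end{theorem}
\begin{proof}
Here $c,C>0$ depend only on $s,d_c,r_c,\alpha$. Let $F(n)$ be the supremum of $\log\tau$ over $n$-agent formations. Degrees are bounded, so $F(n)\le Cn$. By~\eqref{eq:join}, $F(n)-\log2$ is superadditive. Thus $\sigma_0=\lim F(n)/n$ exists and $F(n)\le\sigma_0n+\log2$. Two halves joined at distance $\beta n$ achieve $\log\tau\ge(\sigma_0-s\beta-o(1))n$. It therefore suffices to prove $\log\tau(x)\le\sigma_0n-\Omega(n)$ for connected $x$ of diameter $\ell\ge\alpha n$.

\emph{Step 1: crossing copies.} Make a diameter of $x$ horizontal, and join three copies at distance $3$. The result $z$ is connected, and $\tau(z)\ge\tau(x)^3/4$. Its bounding box has width at least $3\ell$ and height at most $\ell$. Center that box at the origin. Take $m$ copies of $z$ and $m$ copies rotated by $90^\circ$, and shift them by independent uniform vectors in $[-\ell/2,\ell/2]^2$.

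Horizontal copy $i$ and vertical copy $j$ contain paths, with steps at most $r_c$, that traverse $[-\ell,\ell]^2$ from left to right and from bottom to top. These paths cross. Hence some agents $p_{ij}$ of copy $i$ and $q_{ij}$ of copy $j$ are within distance $r_c$. Choose one such \emph{link} as a function of these two shifts.

The $r$-neighborhood of $z$ has area at most $Cnr$ for $1\le r\le n$, because $z$ lies on a tree of length at most $3nr_c$. So a shifted copy meets a given disc of radius $r$ with probability at most $Cr/n$.

Let $\rho\ge r_c$ be a constant, to be chosen last. Call an agent \emph{heavy} if more than $K\rho$ agents of its copy lie within $\rho$ of it. A maximal family of disjoint such discs shows that $3n/(K\rho)$ discs of radius $2\rho$ cover the heavy agents of a copy. Thus $p_{ij}$ is heavy with probability at most $C/K$. Fix $K$, independently of $\rho$, to make this at most $1/4$.

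Call a link \emph{good} if $p_{ij}$ is not heavy and no third copy comes within $2\rho$ of it. With $m=\lfloor cn/\rho\rfloor$ and $c$ small, each link is good with probability at least $1/2$. A good link shares no endpoint with another link, and no other link ends in copy $i$ within $\rho$ of $p_{ij}$.

\emph{Step 2: removing collisions.} Let $Y$ be a maximal $d_c$-separated subset of all $6mn$ agents. Map each agent $u$ to an agent $\pi(u)\in Y$ at distance less than $d_c$, fixing $Y$. Let $\nu_u$ count the agents of other copies within $2d_c$ of $u$. Then $\E\nu_u\le Cm/n$, so $\E\sum_u\nu_u\le Cm^2$. At most $\sum_u\nu_u$ agents are outside $Y$.

Set $\lambda_u=1$ if $\nu_u=0$, and $\lambda_u=e^{sd_c}(25+\nu_u)$ otherwise. Then $\log\lambda_u\le C\nu_u$ and
\[
\lambda_u\ge e^{s\|u-\pi(u)\|}\,|\pi^{-1}(\pi(u))|.
\]
Let $\Gamma$ contain all edges inside copies, the $2m-1$ links with $i=1$ or $j=1$, and the good links. Give edge $uu'$ the weight $a(\|u-u'\|)/(\lambda_u\lambda_{u'})$. Since $\log a$ is $s$-Lipschitz, merging the fibers of $\pi$ yields weights at most those of $Y$. Degrees in $\Gamma$ are at most $C$, except at $4m$ or fewer agents where they are at most $C+m$. By (E1),
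\[
\E\log\tau(Y)\ge\E\log\tau(\Gamma)-Cm^2-Cm\log n .
\]

\emph{Step 3: counting.} Let $t_u$ be the mean number of edges at $u$ in a spanning tree of its copy, drawn proportionally to the original weights. These numbers are deterministic and average less than $2$. By Jensen's inequality, the factors $\lambda_u$ lower the sum of the copies' values of $\log\tau$ by at most $\sum_ut_u\log\lambda_u$. This has mean at most $Cm^2$. The links with $i=1$ or $j=1$ join the copies as bridges and cost at most $Cm\log n$.

Add the other good links one at a time. For link $(i,j)$, take the potential $(1-\|u-p_{ij}\|/\rho)^+$ on copy $i$ and $0$ elsewhere. It vanishes at both ends of every other link, and its energy is at most $K\rho\cdot C/\rho^2$. So $R(p_{ij},q_{ij})\ge\rho/C$ before the link is added. By (E1), the link raises $\log\tau$ by at least $\log\rho-C(1+\nu_{p_{ij}}+\nu_{q_{ij}})$. Altogether,
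\begin{multline*}
\E\log\tau(Y)\ge6m\log\tau(x)+\tfrac12(m-1)^2\log\rho\\-Cm^2-Cm\log n.
\end{multline*}
But $\E\log\tau(Y)\le\sigma_0\E|Y|+\log2\le6mn\sigma_0+Cm^2$. As $C$ does not depend on $\rho$, a large fixed $\rho$ gives $\log\tau(x)\le\sigma_0n-m$ for all large $n$.
\end{proof}

\subsection{Dense Formations}
The sharp bound needs agents that are small relative to the range of the weights.

\begin{assumption}[Small agents]\label{as:small}
For a fixed $\gamma>0$ we have $s\ge\gamma$, $d_c\le d_*(\gamma)$ and $n\ge n_*(\gamma,d_c)$, where $d_*>0$ is sufficiently small and $n_*$ is sufficiently large. The steepness $s$ may grow with $n$.
\end{assumption}

\paragraph{Constants} In this subsection and the next, $c,C>0$ depend only on $\gamma$. Put
\begin{gather*}
M=\tfrac{2}{\sqrt3\,d_c^2},\qquad \varepsilon=M^{-1/4},\qquad \kappa=\lceil\log^2M\rceil,\\
k=M\textstyle\int_{\mathbb{R}^2}a(\|z\|)\,dz,\qquad \omega(r)=e^{-\gamma r/2}.
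\end{gather*}
Then $M\le k\le CM$. For small $d_*$ we have $a(\kappa)\le M^{-2}$ and $\omega(\kappa)\le\varepsilon$.

\paragraph{Cells} We tile the plane, and the flat torus of side $N=n^3$, by unit squares called \emph{cells}. These are unrelated to the search mesh. Formations on the torus use the torus distance. The distance between cells is the $\ell_\infty$ distance between their centers. Cells at distance $1$ \emph{touch}, and chains and components of cells refer to touching. Agents in cells at distance $r$ have weight at most $C\omega(r)^2$, and at least $1/2$ if $r\le1$.

The \emph{vacancy} of cell $Q$ in formation $y$ is $v(Q)=(1-|y\cap Q|/M)^+$. The cell is \emph{dense} if $v(Q)\le1/2$ and \emph{sparse} otherwise. A \emph{patch} fills a cell with the triangular lattice of spacing $d_c$, omitting the points within $d_c$ of the cell's boundary. It has vacancy at most $C\varepsilon$ and is compatible with any contents of the other cells.

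\begin{lemma}[Local sums]\label{lem:sum}
Let $z$ lie in a cell at distance $r$ from $Q$, and put $\Delta=M^{-1}\sum_{u\in y\cap Q}a(\|z-u\|)-\int_Qa(\|z-u\|)\,du$. Then
\[
-C(\varepsilon+v(Q))\omega(r)^2\le\Delta\le C\varepsilon\omega(r)^2-\tfrac12v(Q)\mathbf 1_{r\le1}.
\]
Consequently, for an agent $u$ in cell $Q_0$,
\begin{equation}\label{eq:up}
\log\max\{\deg u,1\}\le\log k+C\varepsilon-c\!\!\sum_{\dist(Q,Q_0)\le1}\!\!v(Q),
\end{equation}
and, if $Q_0$ is dense,
\begin{equation}\label{eq:low}
\log\deg u\ge\log k-C\varepsilon-C\sum_Qv(Q)\,\omega(\dist(Q,Q_0))^2 .
\end{equation}
\end{lemma}
\begin{proof}
The triangular lattice is a densest disc packing~\cite{ft}, so a square of side $\xi$ holds at most $M(\xi+d_c)^2$ agents. In particular a cell holds at most $2M$. Let $E=\{u\in Q:a(\|z-u\|)>t\}$. This set is convex, or on the torus a union of at most four convex sets. Subdividing $Q$ into squares of side about $\varepsilon$ shows that $E$ and $Q\setminus E$ each hold at most $M(\text{area}+C\varepsilon)$ agents. Hence
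\[
-v(Q)-C\varepsilon\le|y\cap E|/M-\operatorname{area}(E)\le C\varepsilon .
\]
The set $E$ is empty for $t>C\omega(r)^2$. For $r\le1$ and $t<1/2$ it equals $Q$, and the middle term is at most $C\varepsilon-v(Q)$. Integrating over $t$ bounds $\Delta$. Summing over $Q$ gives \eqref{eq:up} and \eqref{eq:low}, where \eqref{eq:low} also uses $\deg u\ge ck$ in a dense cell. The term $u=z$ and the change of $k$ on the torus are at most $\varepsilon M$.
\end{proof}

Call a formation on the torus \emph{dense} if all its cells are dense. In such a formation, agents in equal or touching cells have at least $M/4$ common neighbors through weights at least $1/2$. Agents in cells at distance $r$ therefore satisfy
\begin{equation}\label{eq:res}
R(u,u')\le C(1+r)/M .
\end{equation}

\begin{lemma}[Merging a region]\label{lem:merge}
Let $Y$ be dense. Let $A$ be a set of cells, listed with consecutive distances $\ell_1,\ell_2,\dots$. Merging all agents in $A$ lowers $\log\tau$ by at least
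\[
\sum_{u\in Y\cap A}\log\deg u-C\varepsilon M|A|-\sum_i\log\ell_i .
\]
This remains true if regions disjoint from $A$ were merged first.
\end{lemma}
\begin{proof}
Mark $m_0=\lceil\sqrt M\rceil$ agents in each cell of $A$, and merge these first, in the listed order. Each merger is at resistance at most $2$, or $2\ell_i$ on entering a new cell. By (E1), this falls short of the marked agents' $\sum\log\deg u$ by at most $Cm_0|A|\log M+\sum_i\log\ell_i$, and $m_0\log M\le C\varepsilon M$.

It remains to show that an unmarked agent $u$ has resistance at most $(1+C\varepsilon)/\deg u$ to the marked set of its cell. Send a unit current from $u$ to its neighbors in proportion to the weights, at energy $1/\deg u$. Each agent in a cell at distance $r$ receives at most $C\omega(r)/M$. Return this cell's current along a shortest chain in at most $r+1$ hops. In each hop, every agent divides its current equally among the agents of the next cell or, in the last hop, among the marked agents. A hop has energy at most $C\omega(r)^2/(Mm_0)$. The square root of energy is a norm, so summing over cells and hops gives
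\[
\sqrt R\le(\deg u)^{-1/2}+C(Mm_0)^{-1/2}\le(1+C\varepsilon)(\deg u)^{-1/2}.
\]
Earlier mergers only reduce resistances.
\end{proof}

Define $\sigma=\sup_Y\log\tau(Y)/|Y|$ over dense formations on the torus. Inequality~\eqref{eq:up} and (E1) bound $\sigma$ from above. Lemma~\ref{lem:merge} and~\eqref{eq:low}, with patches everywhere and $A$ the whole torus, bound it from below. Thus
\begin{equation}\label{eq:sigma}
|\sigma-\log k|\le C\varepsilon .
\end{equation}
Fix a dense $G$ with $\log\tau(G)\ge\sigma|G|-1$. By \eqref{eq:up} and \eqref{eq:sigma}, its mean vacancy is at most $C\varepsilon$.

\begin{lemma}[Pieces of a near-maximizer]\label{lem:piece}
There are numbers $\psi(Q)$, with total at least $-C\log n$, such that the agents $U$ of $G$ in any proper set $A$ of cells satisfy
\[
\log\det L_G[U]\ge\sigma|U|+\sum_{Q\in A}\psi(Q).
\]
\end{lemma}
\begin{proof}
Order $G$. Let $\chi_u$ be the effective conductance from $u$ to the later agents. For the last agent put $\chi_u=1/(2N)$, which is at most its conductance to any other agent. By (E3), $\prod_u\chi_u=\tau(G)/(2N)$. Enlarging a target set raises conductance, so (E3) also gives $\det L_G[U]\ge\prod_{u\in U}\chi_u$. Take $\psi(Q)=\sum_{u\in G\cap Q}(\log\chi_u-\sigma)$.
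\end{proof}

\subsection{Proof of the Isoperimetric Inequality}

\begin{theorem}[Tree count and shape]\label{thm:iso}
Under Assumption~\ref{as:small}, there are $b,B>0$, depending only on $\gamma$ and $d_c$, such that: (i) every $n$-agent formation $x$ satisfies
\[
\log\tau(x)\le\sigma n-b\Big(\diam x+\log\frac1{a(\gap x)}\Big)+B\log n;
\]
(ii) for integers $1\le m,h\le n$, some planar $m$-agent formation $y$ has $\diam y\ge bm/h-B$ and
\[
\log\tau(y)\ge\sigma m-B(h+m/h+\log n).
\]
\end{theorem}

For (i), we strip a boundary layer from $x$ and surround the rest with a random translate of $G$. All errors then scale with the boundary of $x$.

\begin{proof}[Proof of (i)]
Every spanning tree has weight at most $a(\gap x)$, and at most $e^{-\gamma(\diam x-3n)}$. There are fewer than $n^n$ trees and $\sigma>0$. The geometric mean of the two bounds settles the case $\diam x>n^2$. Assume from now on that $\diam x\le n^2$.

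Let $p$ count the dense cells of $x$ that touch a sparse cell, and let $n_s$ count the agents in sparse cells.

\emph{Step 1: weak edges.} A \emph{cluster} is a component of the occupied cells. There are at most $p+n_s$ clusters. Call an edge \emph{weak} if it joins different clusters and has weight $a_e\le M^{-2}$. Let $\Lambda$ be the minimum over spanning trees $T$ of $\sum_{\text{weak }e\in T}\log(1/a_e)$. Form the graph $\tilde x$ by raising each weak weight to $a_e^{3/4}$. Comparing tree by tree,
\begin{equation}\label{eq:weak}
\log\tau(x)\le\log\tau(\tilde x)-\Lambda/4 .
\end{equation}
A raised weight between cells at distance $r$ is at most $M^{-1/2}a_e^{1/2}\le C\varepsilon\omega(r)$. Hence \eqref{eq:up} also holds for $\tilde x$.

If $a(\gap x)\le M^{-2}$, then every edge across the gap is weak. So in all cases
\begin{equation}\label{eq:gap}
\log(1/a(\gap x))\le\Lambda+2\log M .
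\end{equation}
From a minimizing tree, select fewer than $p+n_s$ edges that connect the clusters. Each has length at most $\kappa$ or, if weak, at most $3+\gamma^{-1}\log(1/a_e)$. Adding a chain of cells along each gives a connected set $Z$ that contains all occupied cells and has at most $C(\kappa p+\kappa n_s+\Lambda)$ sparse cells. In every row and column that $Z$ meets, its last cell is sparse or is counted by $p$. Therefore
\begin{equation}\label{eq:diam}
\diam x\le C(\kappa p+\kappa n_s+\Lambda).
\end{equation}

\emph{Step 2: choosing the layer.} The \emph{depth} of a cell is its distance from the sparse cells. For integers $t\ge1$, let $V(t)$ be $p$ plus the total vacancy of the cells of depth $1,\dots,t$. Then $p\le V(t)\le Ct^2p$. Let $0<\theta\le\gamma/4$ be chosen later, and let $C_\theta$ denote constants that may also depend on $\theta$. Choose $t$ maximizing $e^{-\theta t}V(t)$, with $t=1$ if $p=0$, and write $V=V(t)$. Then $t\le C_\theta$ and $V(t+i)\le e^{\theta i}V$ for $i\ge1$.

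Let $S$ consist of the cells of depth greater than $t$. Let $\Omega$ be its complement, with components $\Omega_j$. Then
\begin{equation}\label{eq:seam}
\sum_{Q\in S}v(Q)\,\omega(\dist(Q,\Omega))\le V\sum_{i\ge1}\omega(i)(e^{\theta i}-1)\le C\theta V .
\end{equation}
The cells of $\Omega$ touching $S$ have depth $t$. So they are dense, and there are at most $C_\theta p$ of them.

Let $x^*$ be $\tilde x$ with the agents in each $\Omega_j$ merged into one vertex $z_j$. Apply (E1), \eqref{eq:up} and \eqref{eq:sigma} to the agents in $\Omega$. The vacancy terms in \eqref{eq:up} total at least $c(MV+n_s)$. The error terms total at most $C\varepsilon(n_s+C_\theta Mp)$. For $M$ large in terms of $\theta$,
\begin{equation}\label{eq:gain}
\log\tau(\tilde x)\le\log\tau(x^*)+\sigma|x\cap\Omega|-c(MV+n_s).
\end{equation}

\emph{Step 3: refilling.} We claim that
\begin{multline}\label{eq:claim}
\log\tau(x^*)\le\sigma|x\cap S|+C\theta MV+C_\theta\varepsilon\kappa^3Mp\\+C(n_s+\Lambda)/\kappa+C\log n .
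\end{multline}
This is trivial if $S$ is empty. Otherwise let the \emph{collar} $A$ consist of the cells of $\Omega$ within distance $\kappa$ of $S$, so that $|A|\le C_\theta\kappa^2p$. Put $A_j=A\cap\Omega_j$, and call the other cells of $\Omega$ \emph{remote}. The set $Z\cup A$ has diameter less than $N/3$, so we can place it on the torus without changing its distances or merging components of $\Omega$.

Define a dense formation $Y$ to equal $x$ on $S$, patches on $A$, and a uniformly random integer translate of $G$ on the remote cells. We bound $\tau(Y)$ from below in three stages.

\emph{(a) Merge each $A_j$ into a vertex $z_j$.} To use Lemma~\ref{lem:merge} we need a short listing of $A_j$. The plane is unicoherent: two closed connected sets that cover it have connected intersection~\cite{kuratowski}. Apply this to a component of the complement of $Z$ and to the union of all other cells. It shows that the cells of that component which touch $Z$ form a connected set.

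Let $J_j$ consist of the cells of $\Omega_j$ that belong to or touch $Z$. A chain in $\Omega_j$ between two cells of $J_j$ can now be rerouted through $J_j$ wherever it leaves $Z$. Thus $J_j$ is connected. So is $A_j\cup J_j$, by following shortest chains toward $S$. Walking around spanning trees of these sets lists the $A_j$ with total length
\[
\textstyle\sum\ell_i\le C_\theta\kappa^2p+C(\kappa n_s+\Lambda).
\]
Since $\log\ell\le\ell/\kappa^2+2\log\kappa$, we get $\sum\log\ell_i\le C_\theta\kappa^3p+C(n_s+\Lambda)/\kappa$.

Now sum \eqref{eq:low} over the collar agents. By \eqref{eq:seam}, vacancies in $S$ cost at most $C\theta MV$. Every other cell has expected vacancy at most $C\varepsilon$. So in expectation the mergers lower $\log\tau(Y)$ by at least
\[
\sigma|Y\cap A|-C\theta MV-C_\theta\varepsilon\kappa^3Mp-C(n_s+\Lambda)/\kappa .
\]

\emph{(b) Detach the remote agents.} Let $U$ be the set of remote agents of $Y$. In the merged graph, delete each edge from a remote agent of $\Omega_j$ that does not lead to $z_j$ or to another remote agent of $\Omega_j$. Call the result $H$, and let $Y^*$ be its subgraph on the agents of $S$ and the vertices $z_j$. The graph $Y^*$ does not depend on the translate. Each remote part is attached at a single vertex, so
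\[
\tau(H)=\tau(Y^*)\det L_H[U].
\]
Suppose $u\in U\cap\Omega_j$ lies at cell distance $r>\kappa$ from $S$. Collar cells are at least $r-\kappa$ away from it, and cells outside $\Omega_j$ are at least $r$ away. Lemma~\ref{lem:sum} and $\omega(\kappa)\le\varepsilon$ give
\[
\deg_Gu-\deg_Hu\le C\varepsilon M\omega(r-\kappa).
\]
The argument for \eqref{eq:res} gives $R_H(u,z_j)\le Cr/M$. There are at most $C_\theta r^2pM$ such agents for each $r$. The diagonal blocks of $L_G[U]$, indexed by $j$, differ from those of $L_H[U]$ only in the degrees. Fischer's inequality and (E3) therefore yield
\[
\log\det L_G[U]\le\log\det L_H[U]+C_\theta\varepsilon\kappa^3Mp .
\]
Each cell of $G$ lands on a remote cell with the same probability. So Lemma~\ref{lem:piece} gives $\E\log\det L_G[U]\ge\sigma\E|U|-C\log n$.

\emph{(c) Compare $x^*$ with $Y^*$.} These graphs have the same vertices. Their weights are sums of contributions from pairs of cells not lying in a common $\Omega_j$. A pair at distance $r$ contributes at most $C\varepsilon M^2\omega(r)$ more to $x^*$ than to $Y^*$, counting only positive excesses. Indeed, the raised weak weights obey this bound. Replacing the contents of a collar cell by a patch obeys it by Lemma~\ref{lem:sum}, applied to each agent of the other cell. If either cell is remote, then $r>\kappa$ and the whole contribution obeys it.

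An excess can occur only if a shortest chain between the two cells meets both $S$ and $\Omega$. (A chain between different clusters contains an empty cell.) There are at most $C_\theta p(1+r)^4$ such pairs at distance $r$. Bound \eqref{eq:res} holds in $Y^*$, because $z_j$ has weight at least $1/2$ to every agent in a cell of $S$ touching $\Omega_j$. By (E2),
\[
\log\tau(x^*)\le\log\tau(Y^*)+C_\theta\varepsilon Mp .
\]
Combining (a)--(c) with $\log\tau(Y)\le\sigma|Y|$ proves \eqref{eq:claim}.

\emph{Step 4: conclusion.} Add \eqref{eq:weak}, \eqref{eq:gain} and \eqref{eq:claim}. First choose $\theta$ so that $C\theta\le c/2$. Then choose $d_*$ so small that $C_\theta\varepsilon\kappa^3$ and $C/\kappa$ are at most $\min\{c/4,1/8\}$. Since $V\ge p$, we obtain, with a new $c$,
\[
\log\tau(x)\le\sigma n-c(Mp+n_s+\Lambda)+C\log n .
\]
Now \eqref{eq:gap} and \eqref{eq:diam} give (i).
\end{proof}

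\begin{proof}[Proof of (ii)]
By averaging, some band of $h$ consecutive rows of the torus has $\psi$-sum at least $-C\log n$. Subtract the mean from its column sums, and start just after a minimum of their partial sums. Every initial run of columns then has $\psi$-sum at least $-C\log n$.

Take the longest run holding at most $m$ agents of $G$. Let it have $w$ columns and agent set $U$. Then $m/(2Mh)-1\le w\le m/h$ and $m-|U|<2Mh$. This rectangle is small enough to be planar. If $U$ is nonempty, let $U_0$ be its agents in the border cells and $U_1=U\setminus U_0$. We have $|U_0|\le CM(w+h)$ and
\begin{align*}
\det L_G[U]&\le(2k)^{|U_0|}\det L_G[U_1],\\
\det L_G[U_1]&\le e^{CM(w+h)}\det L_U[U_1],\\
\det L_U[U_1]&\le2^{|U_0|}\tau(U).
\end{align*}
The first line is Fischer's inequality. The second is (E3): at distance $r$ from the border the diagonals differ by at most $CM\omega(r)$, and the resistance to $U_0$ is at most $Cr/M$. The third is (E1), since edges of weight at least $1/2$ connect $U_0$.

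By Lemma~\ref{lem:piece}, $\log\tau(U)\ge\sigma|U|-B(w+h+\log n)$. Append the missing agents in a line of unit spacing, starting to the right of a rightmost agent, or anywhere if $U$ is empty. Each lowers $\log\tau(y)-\sigma|y|$ by at most $\sigma+\log2$. The diameter is at least $w-2$. Adjusting $b$ and $B$ gives (ii).
\end{proof}

\subsection{Certified Span and Search Time}

\begin{theorem}[Span versus steepness]\label{thm:span}
Under Assumption~\ref{as:small}, there are $b',B'>0$, depending only on $\gamma$ and $d_c$, such that:
(i) a threshold admitting a formation of diameter $\ell$ also admits two halves at every distance $g\ge3$ with $s(g-3)\le b'\ell-B'\sqrt n$;
(ii) $D(n)\le(B'\sqrt n+\mu)/b'$;
(iii) if $\mu\ge B'\sqrt n$, then $D(n)\ge b'\min\{n,\mu\}$.
\end{theorem}
\begin{proof}
(i) Theorem~\ref{thm:iso}(i) gives $\log(\zeta/n)\le\sigma n-b\ell+B\log n$. Build two halves by Theorem~\ref{thm:iso}(ii) with $h=\lceil\sqrt n\rceil$, and join them at distance $g$. By \eqref{eq:join}, the result has $\log\tau\ge\sigma n-O(\sqrt n)-s(g-3)$.

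(ii) If $b'\ell>B'\sqrt n+\mu$, then (i) applies to some $g>r_c$, and the threshold is not sound.

(iii) A disconnected formation has $a(\gap x)\le e^{-\mu}$. For large $B'$, Theorem~\ref{thm:iso}(i) gives it $\log\tau<\sigma n-b\mu/2$. So $\zeta=ne^{\sigma n-b\mu/2}$ is sound. Apply Theorem~\ref{thm:iso}(ii) with $m=n$ and $h=\lceil8Bn/(b\mu)\rceil$. For large $B'$ we have $h\le n$ and $B(h+n/h+\log n)\le b\mu/2$, so this formation is admitted. Its diameter is at least $bn/h-B\ge b'\min\{n,\mu\}$.
\end{proof}

In particular, if $r_0=r_c$ then $D(n)=O(\sqrt n)$ however steep the sigmoid is.

\begin{corollary}[Search-time lower bound]\label{cor:time}
Consider any planner in the model of Section~\ref{sec:search} whose formations are all admitted by a sound threshold. If $|X|\ge C_1n^2$, then the expected time until the target is first sensed, and the expected time until a confirmation, are both at least
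\[
c_1|X|/(D(n)+\sqrt n).
\]
Here $c_1,C_1>0$ depend only on $f_*,d_{\max},r_c$ and the mesh spacing. For any fixed parameters, this bound exceeds $|X|/n$ by a factor tending to infinity with $n$. Under Assumption~\ref{as:small} it is $\Omega(|X|/(\sqrt n+\mu))$.
\end{corollary}
\begin{proof}
Since $f\ge\min_i\|q-x_i\|^2/(2n)$, every sensed point is within $\varrho=D(n)+\sqrt{2nf_*}$ of agent $1$. In $T$ steps the team senses $O(\varrho T+\varrho^2)$ mesh points. If $T$ is a small multiple of $|X|/\varrho$, this is at most a quarter of the mesh on every sample path.

Until the target is first sensed, the reports have the same law as if it were absent. So it is sensed by time $T$ with probability at most $1/4$. The unsensed points have equal beliefs, and none of them can be confirmed. A confirmation is correct with conditional probability at least $1-\eta>1/2$. Hence one occurs by time $T$ with probability at most $1/2$.
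\end{proof}

By comparison, a rigid connected line of $n$ agents senses the whole mesh in $O(|X|/n)$ steps by lawnmower passes. With small agents and a fixed sigmoid, a sound threshold thus delays the first look at the target by a factor $\Omega(\sqrt n)$. Another differentiable function of the same matrix avoids this loss at logarithmic steepness.

\begin{proposition}[A smooth alternative]\label{prop:trace}
Every $n$-agent formation with $\gap x\le r_0$ satisfies $\operatorname{tr}(P^\intercal LP)^{-1}\le n^2$. If $\mu\ge3\log n$, no disconnected formation does.
\end{proposition}
\begin{proof}
The trace equals $n^{-1}\sum_{i<j}R(x_i,x_j)$~\cite{ghosh}, and $\gap x\le r_0$ gives $R\le2(n-1)$. If $x$ is disconnected, test $L$ on the centered indicator of one side of the gap. This shows that the least eigenvalue of $P^\intercal LP$ is at most $na(r_c)<ne^{-\mu}\le n^{-2}$.
\end{proof}

\begin{remark}[Scope and limitations]
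\emph{Parameters.} We do not compute $d_*$. Theorem~\ref{thm:all} applies to the lengths and steepness simulated in~\cite{ziavras} as $n$ grows, but we do not claim the $\sqrt n$ bound for them. \emph{Tightness.} The matching construction requires $\mu\ge B'\sqrt n$. \emph{Planners.} Corollary~\ref{cor:time} does not apply to the safeguarded algorithm of~\cite{ziavras}, which can use an unsound threshold. The belief-convergence theorems of that paper are unaffected.
\end{remark}

\section{NUMERICAL EXAMPLE}

In its own units, \cite{ziavras} simulates $n=10$, $s=20$, $d_c=0.05$, $r_0=0.08$, $r_c=0.1$ and $\zeta=1$. Place the ten agents on a straight strip of equilateral triangles with side slightly above $0.1$. No two agents can communicate. Each of the $17$ edges of the strip still has weight above $0.4$, since $a(0.1)=(1+e^{0.4})^{-1}>0.401$. The strip has $2584$ spanning trees (the Fibonacci number $F_{18}$), so
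\[
\det(P^\intercal LP)>10\cdot2584\cdot0.4^9>6>\zeta .
\]
At these values the constraint admits a team with no communication links.

\section{CONCLUSION}

In the plane, a determinant threshold with fixed sigmoid weights cannot both certify connectivity and let a large team stretch to linear length. For sufficiently small agents and steepness bounded below, the certified span is $O(\min\{n,\sqrt n+\mu\})$, and this is sharp once $\mu$ exceeds a constant multiple of $\sqrt n$. A fast search team therefore needs a separate connectivity test, weights that steepen with its size, or another functional such as total effective resistance. Whether the $\sqrt n$ bound holds for every collision distance remains open.

\end{document}
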